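# Technical Note on the Limits of Explicit Formulas for a Discrete-Time Diffusion from Hospital Inpatient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies the stationary density of the discrete-time diffusion process that Dai and Shi use to approximate the midnight customer count, for any service rate $0<\mu<1$ and any positive spare capacity. Its ratio to their Gaussian–exponential formula is bounded above and away from zero, which proves their square-integrability conjecture. However, the ratio oscillates log-periodically in the left tail. This gives a sharp positive lower bound on the tail relative error of every formula whose ratio to the Gaussian piece has a limit. The queue itself inherits the oscillation in the QED regime with $\mu$ fixed. We also prove that piecing $n$ Gaussian terms to $n$ exponential terms has best $L^1$ error $e^{-\Theta(n)}$, and that the density satisfies no algebraic differential equation.

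Dai and Shi [1, 2] model an inpatient ward as a queue with $N$ servers. The daily number of arrivals is Poisson with mean $\Lambda$, and each customer in service at midnight leaves during the next day with probability $\mu\in(0,1)$. Assume that $R=\Lambda/\mu<N$, and put $a=1-\mu$ and $\beta=(N-R)/\sqrt R$. In units of $\sqrt R$, their approximation of the midnight count minus $N$ is the Markov process
$$X_{k+1}=g(X_k)-\mu\beta+\sigma Z_k,\qquad g(x)=\max(x,ax),\quad \sigma^2=1-a^2,\tag{1}$$
where the $Z_k$ are iid standard normal. They approximate its stationary density $p$ by
$$r(x)=\begin{cases}r(0)\,e^{-\gamma x},&x\ge0,\\ r(0)\,\varphi(x+\beta)/\varphi(\beta),&x<0,\end{cases}\qquad \gamma=\frac{2\mu\beta}{\sigma^2}=\frac{2\beta}{1+a},\tag{2}$$
where $\varphi$ is the standard normal density. The note [1] verifies the balance equation for $r$ only at $x=0$. It also conjectures that $q=p/r$ satisfies $\int q^2r<\infty$, a condition needed by the projection algorithm of Dai and He [3].

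Later work has concentrated on particular formulas. Dai and Shi [2] and Feng and Shi [4] bound the distance from the queue to explicit densities as $\mu\to0$. Braverman, Dai and Fang [5] derive higher-order densities and test them numerically on this model. We ask instead how well any formula of a given kind can do. We know of no earlier lower bound of this type for (1).

Section 1 collects the consequences of the basic adjoint relationship that we need. Section 2 finds the left tail of $p$, settles the conjecture, and shows how far the Gaussian piece can be improved. Section 3 treats formulas with $n$ terms, and then arbitrary closed forms. Section 4 evaluates the size of the oscillation for the parameters used in [1].

## 1 The basic adjoint relationship in transform form

Throughout, $0<\mu<1$ and $\beta>0$. Unless we say otherwise, the positive constants $c$ and $C$ may depend on these two parameters and may change from line to line. We write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density and $\Phi$ for the standard normal distribution function.

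The process (1) has a positive continuous transition density, and $|x|$ is a Foster–Lyapunov function for it. So it has a unique stationary law. Let $X$ have this law. Then
$$p(x)=\mathbb E\,\varphi_\sigma(x-Y),\qquad Y=g(X)-\mu\beta.\tag{3}$$
Hence $p$ is positive on $\mathbb R$ and entire, and each of its derivatives is bounded on $\mathbb R$.

Replacing $g(x)$ by $ax$ in (1) gives a discrete Ornstein–Uhlenbeck (OU) process, with stationary law $\mathcal N(-\beta,1)$ [1, Proposition 1]. Since $g(x)\ge ax$, a coupling shows that $X$ is stochastically larger than $\mathcal N(-\beta,1)$.

### 1.1 The transform equation

Define
$$F_+(s)=\mathbb E[e^{sX};X\ge0],\quad F_-(s)=\mathbb E[e^{sX};X<0],\quad F=F_++F_-,\quad M(s)=e^{\sigma^2s(s-\gamma)/2}.$$
The function $F_-$ is entire. For $\Re s\le0$, stationarity gives $F(s)=M(s)\,(F_+(s)+F_-(as))$. Equivalently,
$$(1-M)F_+=J,\qquad F=\frac{V}{1/M-1},\tag{4}$$
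where
$$J(s)=M(s)F_-(as)-F_-(s),\qquad V(s)=F_-(as)-F_-(s)$$
are entire. We use (4) to continue $F$ meromorphically.

The zeros of $1-M$ are simple. Those with positive real part are
$$s_j=\frac\gamma2+\sqrt{\frac{\gamma^2}4+\frac{4\pi ij}{\sigma^2}},\qquad j\in\mathbb Z.\tag{5}$$
We have $s_0=\gamma$ and $\Re s_j>\gamma$ for $j\neq0$. Also, $\Re s_j$ and $|s_j|$ both grow like $\sqrt{|j|}$.

The only zero on the imaginary axis is $0$, where $J$ and $V$ vanish too. The transform of a positive measure is singular at its abscissa of convergence, so $F(s)=\mathbb Ee^{sX}$ for all $\Re s<\gamma$.

Letting $s\to0$ in (4) gives $\mathbb EX^-=\beta$. Therefore $|V(s)|\le\min(2,\mu\beta|s|)$ for $\Re s\ge0$. Taking $s=\gamma/2$ and using $\gamma\ge\beta$, we obtain
$$\mathbb Ee^{\gamma X/2}\le\frac{\mu\beta\gamma/2}{\sigma^2\gamma^2/8}=2,\qquad \mathbb EX^+\le\frac4\beta.\tag{6}$$

### 1.2 The right tail

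**Lemma 1.** *There are real numbers $\kappa_l\sim\sqrt{2\pi l}/\sigma$ such that (a) and (b) hold for all large $l$.*

*(a) On the line $\Re s=\kappa_l$ we have $M\ne1$ and $|F|\le10$. If $0\le\Re s\le\kappa_l$ and $|\Im s|\ge2\kappa_l$, then $|F(s)|\le4e^{-3\sigma^2(\Im s)^2/8}$.*

*(b) Put $d_j=V(s_j)/(\sigma^2(s_j-\gamma/2))$. For each $k\ge0$, as $x\to\infty$,*
$$p^{(k)}(x)=\sum_{\Re s_j<\kappa_l}d_j(-s_j)^ke^{-s_jx}+O(e^{-\kappa_lx}).$$

*Moreover, $d_0>0$ and*
$$s_jV(s_j)\to\mu p(0)/a>0\quad\text{as }|j|\to\infty.\tag{7}$$

*Proof.* Choose $u>\gamma/2$ so that $\sigma^2uy_0=(2l+1)\pi$, where $y_0=(u^2-\gamma^2/4)^{1/2}$. Set $\kappa_l=\gamma/2+u$. Then
$$\log M(\kappa_l+iy)=\tfrac12\sigma^2(y_0^2-y^2)+i\sigma^2uy,$$
and $u\le2y_0$ for large $l$.

If the real part has modulus at most $1/4$, then $\sigma^2u\,\big||y|-y_0\big|\le1$. In that case $\Re(1/M)<0$, so $|1/M-1|\ge1$. Otherwise $|1/M-1|\ge1-e^{-1/4}>1/5$. Together with $|V|\le2$, this proves the first claim in (a). The second holds because $|M(s)|\le e^{-3\sigma^2(\Im s)^2/8}\le1/2$ in that region.

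For (b), start from
$$p(x)=\frac1{2\pi i}\int_{\Re s=\gamma/2}F(s)e^{-sx}\,ds.\tag{8}$$
Differentiate $k$ times and move the line to $\Re s=\kappa_l$. The residue of $F$ at $s_j$ is $-d_j$.

Next, $V(\gamma)=\mathbb E[e^{a\gamma X}-e^{\gamma X};X<0]>0$, so $d_0>0$. Finally, integration by parts gives $sF_-(s)=p(0)+O(1/\Re s)$ for $\Re s>0$, which yields (7). ∎

## 2 A lower bound for the Gaussian piece

In continuous time, a piecewise-linear diffusion has an exactly Gaussian stationary density on its OU side [6]. This is what motivates (2). In discrete time, even the tail asymptotics differ. Define
$$S(u)=e^{-\beta u-u^2/2},\qquad L(u)=\mathbb Ee^{-uX^+},\qquad B(u)=S(u)\big(L(u)-L(u/a)\big),$$
and
$$\Psi(t)=1-\sum_{k\in\mathbb Z}B(a^kt),\qquad t>0.\tag{9}$$
Since $0\le B(u)\le Cue^{-u^2/2}$, the function $\Psi$ is continuous. Clearly $\Psi(at)=\Psi(t)$. Let
$$h=-\log a,\qquad \varepsilon(\mu,\beta)=\frac{\max\Psi-\min\Psi}{\max\Psi+\min\Psi}.$$

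**Theorem 1.** *Let $0<\mu<1$ and $\beta>0$.*

*(a) We have $\mathbb P(X<0)<\Psi<1$, and*
$$p(-\beta-t)=\varphi(t)\,\big(\Psi(t)+o(1)\big)\quad\text{as }t\to\infty.$$

*(b) The function $\Psi$ is not constant, so $\varepsilon(\mu,\beta)>0$.*

*(c) Fix $\beta$. Then $\liminf_{\mu\to1}\varepsilon(\mu,\beta)>0$, while as $\mu\to0$,*
$$\varepsilon(\mu,\beta)\sim\frac{\mu}{\pi\sqrt2}\exp\Big(-\frac{\pi^2}{2h}-\beta\sqrt{\frac\pi h}-\frac{\beta^2}4\Big).\tag{10}$$

**Corollary 1.** *(i) The ratio $q=p/r$ is bounded above and away from zero on $\mathbb R$. In particular, the conjecture $\int q^2r<\infty$ is true.*

*(ii) Suppose that $f(x)/\varphi(x+\beta)$ has a limit in $[-\infty,\infty]$ as $x\to-\infty$. Then*
$$\limsup_{x\to-\infty}\Big|\frac{f(x)}{p(x)}-1\Big|\ge\varepsilon(\mu,\beta).$$
*Equality holds for a suitable constant multiple of $\varphi(x+\beta)$.*

*Proof.* The ratio $q$ is positive and continuous. Theorem 1(a) controls it at $-\infty$, and Lemma 1 gives it a positive limit at $+\infty$. This proves (i).

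For (ii), let the limit be $w$. The limsup then equals $\max_t|w/\Psi(t)-1|$. This is smallest when $w$ is the harmonic mean of $\max\Psi$ and $\min\Psi$, and its value there is $\varepsilon(\mu,\beta)$. ∎

The hypothesis in (ii) holds for every $f$ built from $x$ and real constants by finitely many arithmetic operations, real exponentials, logarithms and antiderivatives. Such a function lies in a Hardy field together with $\varphi(x+\beta)$, and every element of a Hardy field has a limit in $[-\infty,\infty]$ [7]. This covers the stationary density of every diffusion on $\mathbb R$ whose coefficients are rational on finitely many pieces, including the one in [4]. Within this class, the left tail of (2) can be improved only by changing its constant.

We prove Theorem 1(a) in Section 2.1. The main step for (b) and (c) is an asymptotic formula for the Fourier coefficients of $\Psi$, obtained in Sections 2.2 and 2.3. Writing such coefficients as Mellin transforms is standard [8]. The difficulty here is that $B$ depends on the unknown law of $X$, so it is not clear in advance that any nonconstant mode survives.

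### 2.1 The periodic factor

**Lemma 2.** *Let $t_n\to\infty$. Let $B_n:(0,at_n]\to\mathbb R$ satisfy $|B_n(u)|\le Cue^{-u^2/2}$, and suppose that $B_n(u_n)\to B(u)$ whenever $u_n\to u>0$. Then*
$$1-\sum_{k\ge1}B_n(a^kt_n)=\Psi(t_n)+o(1).$$

*Proof.* Write $t_n=a^{-k_n}\tau_n$ with $\tau_n\in[1,1/a)$. It suffices to consider subsequences along which $\tau_n\to\tau$. The sum equals $\sum_{j>-k_n}B_n(a^j\tau_n)$, which tends to $1-\Psi(\tau)$ by dominated convergence. Also $\Psi(t_n)=\Psi(\tau_n)\to\Psi(\tau)$. ∎

*Proof of Theorem 1(a).* Let $K^k(y,x)$ be the $k$-step transition density of the discrete OU process. In $x$, it is the normal density with mean $a^k(y+\beta)-\beta$ and variance $1-a^{2k}$.

A step of (1) from $y$ is an OU step from $g(y)/a$. By stationarity,
$$\mathbb EK^{k-1}(X,x)=\mathbb EK^k(g(X)/a,x),$$
where the left side means $p(x)$ when $k=1$. Now $g(X)/a=X$ on $\{X<0\}$, and $\mathbb EK^k(X,x)\to\varphi(x+\beta)$. Telescoping gives
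$$p(x)=\varphi(x+\beta)-\sum_{k\ge1}\mathbb E\big[K^k(X^+,x)-K^k(X^+/a,x)\big].\tag{11}$$

Take $x=-\beta-t$ with $t\ge1$, and put $\nu=a^k$ and $u=\nu t$. Then $K^k(y,x)/\varphi(t)=m_\nu(y+\beta,u)$, where
$$m_\nu(z,u)=\frac1{\sqrt{1-\nu^2}}\exp\Big(-\frac{u^2+2uz+\nu^2z^2}{2(1-\nu^2)}\Big).$$
For $z\ge0$ and $\nu\le\min(a,u)$ we have
$$0\le-\partial_zm_\nu\le C(u+\nu)e^{-u^2/2}\le Cue^{-u^2/2}.$$
Also $m_\nu(y+\beta,u)\to S(u)e^{-uy}$ as $\nu\to0$. Since $\mathbb EX^+<\infty$, Lemma 2 applies along any $t_n\to\infty$ to
$$B_n(u)=\mathbb E\big[m_{u/t_n}(\beta+X^+,u)-m_{u/t_n}(\beta+X^+/a,u)\big].$$
With (11), this gives the tail formula.

Finally, summation by parts in (9) gives
$$\Psi(t)=\sum_{k\in\mathbb Z}L(a^kt)\big(S(a^{k+1}t)-S(a^kt)\big).\tag{12}$$
The weights are positive and sum to one, and $\mathbb P(X<0)<L<1$. The bounds on $\Psi$ follow. ∎

### 2.2 Estimates that are uniform in the service rate

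In this subsection and the next, fix $\beta$ and $\mu_0<1$, and let $\mu\le\mu_0$. Constants depend only on $\beta$ and $\mu_0$. Let $p_0$ be the Halfin–Whitt density [9], which is (2) with $\gamma=\beta$. It satisfies
$$p_0(0)\Big(\frac1\beta+\frac{\Phi(\beta)}{\varphi(\beta)}\Big)=1.\tag{13}$$

**Lemma 3.** *We have $\|p\|_\infty\le C$ and $|p(x)-p(y)|\le C|x-y|^{1/2}$. As $\mu\to0$, $p\to p_0$ locally uniformly.*

*Proof.* Let $v(x)=\mathbb P(x/a<X<x)$ for $x<0$. By Fubini's theorem,
$$V(s)/s=\int_{-\infty}^0e^{sx}v(x)\,dx,\qquad \int_{-\infty}^0|x|v(x)\,dx=\tfrac12\sigma^2\,\mathbb E(X^-)^2\le C\mu.$$
Since $v(x)\le\|p\|_\infty\mu|x|/a$, we get $\|v\|_2^2\le C\mu^2\|p\|_\infty$.

By (4), $|yF(iy)|\le2\sigma^{-2}|V(iy)/y|$. Plancherel's theorem therefore gives $\|p'\|_2^2\le C\|p\|_\infty$. On the other hand,
$$\|p\|_\infty^{3/2}\le\tfrac32\int p^{1/2}|p'|\le\tfrac32\|p'\|_2.$$
So $\|p\|_\infty$ and $\|p'\|_2$ are both bounded, and the Hölder estimate follows.

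The laws of $X$ are tight, by (6) and the Gaussian bound on the left. By the Arzelà–Ascoli theorem, every sequence $\mu\to0$ has a subsequence along which $p$ converges locally uniformly to a density $p_*$.

Divide $(1/M-1)F=V$ by $\mu$ and pass to the limit for imaginary $s$. This gives
$$(s-\beta)\int e^{sx}p_*(x)\,dx=\int_{-\infty}^0xe^{sx}p_*(x)\,dx.$$
That is, $p_*'=(x^--\beta)p_*$. Hence $p_*=p_0$. ∎

Put $A(u)=L(u)-L(u/a)$. For $\Re u\ge0$ and $x\ge0$,
$$|e^{-ux}-e^{-ux/a}|\le(\mu/a)|u|\,xe^{-x\Re u}.$$
Also $\int_0^\infty(e^{-ux}-e^{-ux/a})\,dx=\mu/u$ when $\Re u>0$. So (6) and Lemma 3 give
$$|A(u)|\le C\mu|u|,\qquad \Big|A(u)-\frac{\mu p(0)}u\Big|\le\frac{C\mu|u|}{(\Re u)^{5/2}}.\tag{14}$$

### 2.3 Fourier coefficients

For $m\ge0$, let $\omega=2\pi m/h$ and $\hat\Psi_m=h^{-1}\int_0^h\Psi(e^\tau)e^{i\omega\tau}d\tau$. Unfolding the sum in (9) gives
$$\hat\Psi_m=\mathbf 1_{\{m=0\}}-\frac1h\int_0^\infty B(u)u^{i\omega-1}du.\tag{15}$$

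**Lemma 4.** *As $\omega\to\infty$, uniformly in $\mu\le\mu_0$ and $m\ge1$,*
$$|\hat\Psi_m|=\frac{\mu\,(p(0)+o(1))}{2\sqrt\pi\,m}\exp\Big(-\frac{\pi\omega}4-\beta\sqrt{\frac\omega2}+\frac{\beta^2}4\Big).$$

*Proof.* Let $G(u)=e^{-u^2/2}u^{i\omega}$, $y_0=\sqrt{\omega/2}$ and $u_0=(1+i)y_0$. Then $u_0^2=i\omega$ and $|G(u_0)|=e^{-\pi\omega/4}$. The integral in (15) is
$$I=\int_0^\infty\frac{A(u)}u\,e^{-\beta u}G(u)\,du.$$
By (14) and Cauchy's theorem, we may integrate instead along the segment $[0,iy_0]$ and then along $iy_0+\mathbb R_+$.

On the segment, $|G|\le e^{\omega/4-\pi\omega/2}$. On the horizontal line,
$$\frac d{dx}\log|G(x+iy_0)|=-x+\frac{2y_0^3}{x^2+y_0^2}.$$
This vanishes at $x=y_0$ and has derivative at most $-1$ for $x\ge0$. Hence
$$|G(u_0+v)|\le|G(u_0)|e^{-v^2/2},\qquad v\ge-y_0.$$
By the first bound in (14), the segment and the range $|v|>y_0/2$ together contribute $O(\mu|G(u_0)|e^{-c\omega})$.

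Now let $u=u_0+v$ with $|v|\le y_0/2$. The second bound in (14) gives
$$\frac{u_0^2A(u)}{\mu u}=p(0)\frac{u_0^2}{u^2}+O(\omega^{-1/4}),$$
which is bounded. For fixed $v$,
$$\frac{G(u)}{G(u_0)}=\exp\Big(-u_0v-\frac{v^2}2+u_0^2\log\Big(1+\frac v{u_0}\Big)\Big)\to e^{-v^2}.$$
Since $\int e^{-v^2-\beta v}dv=\sqrt\pi e^{\beta^2/4}$, dominated convergence yields
$$I=\mu u_0^{-2}G(u_0)e^{-\beta u_0}\big(p(0)\sqrt\pi\,e^{\beta^2/4}+o(1)\big).$$
The discarded terms are absorbed in the $o(1)$, because $|u_0^{-2}e^{-\beta u_0}|=e^{-O(\sqrt\omega)}$. Take absolute values and use $h\omega=2\pi m$. ∎

*Proof of Theorem 1(b) and (c).* Fix $\mu$. Since $p(0)>0$, Lemma 4 shows that $\hat\Psi_m\ne0$ for all large $m$. This proves (b).

Next let $\mu\to0$. Then $\omega\to\infty$ uniformly in $m\ge1$, and $p(0)\to p_0(0)>0$. Lemma 4 gives $\sum_{m\ge2}|\hat\Psi_m|=o(|\hat\Psi_1|)$. So the extreme values of $\Psi$ are $\hat\Psi_0\pm(2+o(1))|\hat\Psi_1|$.

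By (14) and Lemma 3, $B(u)/(hu)$ is bounded by $CS(u)$ and converges to
$$S(u)\int_0^\infty xe^{-ux}p_0(x)\,dx=\frac{p_0(0)S(u)}{(u+\beta)^2}.$$
Integrating by parts in $u$ and using (13), we find
$$\hat\Psi_0\to1-p_0(0)\Big(\frac1\beta-\frac{1-\Phi(\beta)}{\varphi(\beta)}\Big)=\frac{p_0(0)}{\varphi(\beta)}.$$
Thus $\varepsilon\sim2|\hat\Psi_1|\varphi(\beta)/p_0(0)$, which is (10).

Finally let $\mu\to1$. Write $L(u)=\mathbb P(X<0)+F_+(-u)$, and note from (3) that $F_+(-u)\le\min(1,1/(\sigma u))$. By (12),
$$\Psi(\sqrt a)-\mathbb P(X<0)\le1-S(\sqrt a)+\sqrt a/\sigma\to0,$$
$$\Psi(1)-\mathbb P(X<0)\ge F_+(-1)\big(S(a)-S(1)\big).$$
We have $\mathbb P(X>0)\ge1-\Phi(\beta)$ and $\mathbb EX^+\le4/\beta$. So Jensen's inequality bounds $F_+(-1)$ below by a positive function of $\beta$. Hence $\Psi(1)-\Psi(\sqrt a)$ stays away from zero, while $\Psi<1$. ∎

### 2.4 Oscillation in the midnight count

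Let $X^N$ be the stationary midnight count in the queue with $N$ servers and offered load $R=R_N$. For the continuous-time $M/M/N$ queue under the Quality- and Efficiency-Driven (QED) condition below, the Erlang formula shows that $e^R$ times the empty probability converges to $(\Phi(\beta)+\varphi(\beta)/\beta)^{-1}$. The next theorem shows that the limit theorem of [1] admits no such refinement.

**Theorem 2.** *Fix $0<\mu<1$, and suppose that $(N-R)/\sqrt R\to\beta>0$ as $N\to\infty$. If $\theta_N\in(0,1]$ and $\theta_N\sqrt R\to\infty$, then*
$$e^{R\theta_N}\,\mathbb E(1-\theta_N)^{X^N}=\Psi(\theta_N\sqrt R)+o(1).$$
*In particular, $e^R\,\mathbb P(X^N=0)$ does not converge. Its set of limit points is $[\min\Psi,\max\Psi]$.*

*Proof.* Let $Q=(X^N-N)^+$. Given $X^N$, the next count is
$$Q+\mathrm{Bin}(X^N\wedge N,a)+\mathrm{Poi}(\Lambda),\tag{16}$$
with independent summands. So the next queue length is at most $(Q+\xi)^+$, where $\xi=\mathrm{Poi}(\Lambda)-\mathrm{Bin}(N,\mu)$ is independent of $Q$. Comparing with the Lindley recursion and using Kingman's bound [10], we get
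$$\mathbb EQ\le\frac{\operatorname{Var}\xi}{2|\mathbb E\xi|}\le\frac N{N-R}=O(\sqrt R).$$
Flow balance gives $\mathbb E(N-X^N)^+=N-R$. Hence $(X^N-N)/\sqrt R$ is tight.

Apply the central limit theorem to (16). If the scaled initial state converges to $x$, then the scaled next state converges in law to $g(x)-\mu\beta+\sigma Z_0$. So every subsequential limit is stationary for (1), and $Q/\sqrt R\Rightarrow X^+$.

Let $H(\theta)=e^{R\theta}\mathbb E(1-\theta)^{X^N}$, with the convention $0^0=1$. Stationarity and (16) give $H(\theta)=H(a\theta)-b(a\theta)$, where
$$b(\nu)=e^{R\nu}(1-\nu)^N\,\mathbb E\big[(1-\nu)^Q-(1-\nu/a)^Q\big],\qquad 0\le\nu\le a.$$
Iterating, $H(\theta)=1-\sum_{k\ge1}b(a^k\theta)$.

Put $B_N(u)=b(u/\sqrt R)$. Since $N\ge R$,
$$0\le B_N(u)\le e^{-u^2/2}\,\frac\mu a\,\frac{u\,\mathbb EQ}{\sqrt R}\le Cue^{-u^2/2}.$$
Weak convergence gives $B_N(u_N)\to B(u)$ whenever $u_N\to u>0$. Lemma 2, with $t_N=\theta_N\sqrt R$, proves the first claim.

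For the second claim, take $\theta_N=1$. The sequence $\log\sqrt{R_N}$ tends to infinity and its increments tend to zero. So every point modulo $h$ is one of its limit points. ∎

## 3 Lower bounds for longer formulas

### 3.1 Piecing with $n$ terms

Say that $f$ is a *pieced formula of order $n$* if it has the following form.

- On $(-\infty,0)$, it is a linear combination of at most $n$ normal densities.
- On $[0,\infty)$, it equals $\sum_kP_k(x)e^{-\lambda_kx}$, where the $P_k$ are polynomials, $\Re\lambda_k>0$, and $\sum_k(1+\deg P_k)\le n$.

Formula (2) has order one. The right piece may be any multiple of a phase-type density with $n$ phases. All coefficients and exponents may be tuned to $\mu$ and $\beta$.

**Theorem 3.** *Let $e_n$ be the infimum of $\int_{\mathbb R}|p-f|$ over pieced formulas of order $n$. There is an absolute constant $C_0$ with the following property. For each $0<\mu<1$ and $\beta>0$, there are $c>0$ and $n_0$ such that*
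$$e^{-C_0n}\le e_n\le e^{-cn}\qquad\text{for all }n\ge n_0.$$
*The lower bound already holds for the error on $[0,\infty)$.*

*Proof of the lower bound.* In this proof, $C$ is absolute and $n$ is large. Let $\delta=\int_0^\infty|p-f|$. We may assume $\delta\le1$.

Write $\int_0^\infty e^{sx}f(x)\,dx=U(s)/D(s)$, where $U$ and $D$ are polynomials of degree at most $n$. For $\Re s\le0$ we have $|DF_+-U|\le\delta|D|$, and hence $|U|\le2|D|$.

Let $\rho=\max_{n\le j\le2n}|s_j|$, so that $\sigma^2\rho^2\sim8\pi n$. Normalize $D$ by $\max_{|s|\le\rho}|D(s)|=1$. Consider the entire function
$$W=DJ-(1-M)U.$$
By (4), $W=(1-M)(DF_+-U)$ for $\Re s\le0$.

We have $|J|\le1+|M|$ everywhere. This follows from (4) when $\Re s\le0$, and from the definition of $J$ when $\Re s\ge0$. Also $|M(s)|\le e^{Cn}$ for $|s|\le5\rho$.

Let $\Delta_k$ be the closed disc with center $-\rho/2$ and radius $k\rho/2$. We bound $W$ on three such discs.

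- The disc $\Delta_1$ lies in $\{\Re s\le0,\ |s|\le\rho\}$. On it, $|D|\le1$, $|U|\le2$ and $|W|\le\delta e^{Cn}$.
- On $\Delta_9$, the degree bound gives $|D|\le9^n$ and $|U|\le2\cdot9^n$. So $|W|\le e^{Cn}$ there.
- Hadamard's three-circle theorem then gives $|W|\le\delta^{1/2}e^{Cn}$ on $\Delta_3$, which contains $\{|s|\le\rho\}$.

Since $M(s_j)=1$, we have $W(s_j)=D(s_j)V(s_j)$. By (7), $|V(s_j)|\ge e^{-n}$ for $n\le j\le2n$. Therefore
$$|D(s_j)|\le\delta^{1/2}e^{Cn},\qquad n\le j\le2n.$$

By (5), $(s_j-s_k)(s_j+s_k-\gamma)=4\pi i(j-k)/\sigma^2$. For distinct $j,k$ in this range, it follows that $2\rho/|s_j-s_k|\le9n/|j-k|$. Lagrange interpolation of $D$ at these $n+1$ points gives
$$1\le\delta^{1/2}e^{Cn}\sum_{j=0}^n\frac{(9n)^n}{j!\,(n-j)!}\le\delta^{1/2}e^{Cn}(18e)^n.$$
Thus $\delta\ge e^{-C_0n}$. ∎

*Proof of the upper bound.* We first treat $x\ge0$. Take $\kappa=\kappa_l$ and $\kappa'=\kappa_{4l}\sim2\kappa$ from Lemma 1, and let
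$$\Theta(s)=\frac1{1+e^{\kappa(s-\kappa)}}.$$
For large $l$, we have $|1-\Theta|\le e^{-cl}$ on $\Re s=\gamma/2$ and $|\Theta|\le e^{-cl}$ on $\Re s=\kappa'$. The poles of $\Theta$ are $\zeta_k=\kappa+(2k+1)\pi i/\kappa$, each with residue $-1/\kappa$.

Insert $\Theta$ into (8) and move the line to $\Re s=\kappa'$. To do so, use horizontal segments at heights $\pm2\pi k/\kappa$ with $k\to\infty$, on which $0<\Theta<1$. Lemma 1(a) gives, uniformly in $x\ge0$,
$$p(x)=\sum_{\Re s_j<\kappa'}d_j\Theta(s_j)e^{-s_jx}+\frac1\kappa\sum_{k\in\mathbb Z}F(\zeta_k)e^{-\zeta_kx}+O\big(e^{-cl}e^{-\gamma x/2}\big).$$
By the same lemma, the terms with $|\Im\zeta_k|>2\kappa$ can be absorbed into the error. There remain $O(l)$ exponentials, and their sum is real by conjugate symmetry. Taking $l$ to be a small multiple of $n$ gives $L^1$ error at most $e^{-cn}$ on $[0,\infty)$.

For $x<0$, we apply to (3) the standard moment-matching argument for normal mixtures [11]. Let $y_n=\sigma\sqrt n/2$. Discarding the event $\{|Y|>y_n\}$ changes $p$ in $L^1(-\infty,0)$ by at most
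$$\mathbb P(Y<-y_n)+\Phi(-y_n/\sigma)\le e^{-cn}.$$
Replace the remaining measure on $[-y_n,y_n]$ by its $n$-point Gauss quadrature, which has the same moments up to order $2n-1$. Expand $\varphi_\sigma(x-y)$ in powers of $y$, and use the Hermite bound $\|\varphi_\sigma^{(k)}\|_1\le\sigma^{-k}\sqrt{k!}$. The further $L^1$ error is at most
$$2\,(y_n/\sigma)^{2n}\big/\sqrt{(2n)!}\le2(e/8)^n.\qquad∎$$

### 3.2 No closed form

A function is *differentially algebraic* if it solves $\mathcal P(x,f,f',\dots,f^{(k)})=0$ for some nonzero complex polynomial $\mathcal P$. This class contains the elementary functions, $\Phi$, and the Bessel and hypergeometric functions. It is closed under arithmetic, composition, inversion and antiderivatives [12].

Bousquet-Mélou, Elvey Price, Franceschi, Hardouin and Raschel [13] use difference Galois theory to decide when the Laplace transform of a stationary reflected Brownian motion in a wedge belongs to this class. For (1), we work directly with the density.

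**Theorem 4.** *For every $0<\mu<1$ and $\beta>0$, the density $p$ is not differentially algebraic on any open interval.*

Thus no finite expression built from the functions and operations above agrees with $p$ on any interval, even if the expression is allowed to oscillate.

The first step of the proof adapts Ostrowski's argument for Dirichlet series [14] to an asymptotic series with complex exponents. The second shows that the exponents (5) involve too many square roots. A similar obstruction is applied to Taylor coefficients in [15]. We use the following theorem of Cassels [16].

*If $\mathbb K$ is a finitely generated extension of $\mathbb Q$, then any finite set of nonzero elements of $\mathbb K$ is mapped to $\ell$-adic units by some embedding $\mathbb K\to\mathbb Q_\ell$, for infinitely many primes $\ell$.*

*Proof of Theorem 4.* Suppose that $p$ is differentially algebraic on an interval. As $p$ is entire, the equation holds on $\mathbb R$. The field $\mathbb C(x,p,p',\dots)$ then has finite transcendence degree over $\mathbb C$. So
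$$\mathcal P[p]:=\mathcal P(p,p',\dots,p^{(k)})=0$$
for some $k$ and some nonzero polynomial $\mathcal P$ with constant coefficients.

*Step 1: all the $s_j$ lie in one finitely generated field.* Consider the ring of formal series $\sum_\lambda c_\lambda e^{-\lambda x}$ that have finitely many terms in each half-plane $\Re\lambda\le T$. It contains $\hat p=\sum_jd_je^{-s_jx}$.

By Lemma 1(b), for each $T$, the function $\mathcal P[p]$ differs by $O(e^{-Tx})$ from the part of $\mathcal P[\hat p]$ with $\Re\lambda<T$. A nonzero finite sum of such terms is not $O(e^{-Tx})$. Hence $\mathcal P[\hat p]=0$.

Replace $\mathcal P$ by a nonzero polynomial of least total degree with $\mathcal P[\hat p]=0$. Let $\mathcal P_0,\dots,\mathcal P_k$ be its partial derivatives. By minimality, the series $\mathcal P_m[\hat p]$ are not all zero.

Order $\mathbb C$ by real part and then by imaginary part. Let $\lambda_0$ be the least exponent that occurs in any $\mathcal P_m[\hat p]$, and let $b_m$ be its coefficient in $\mathcal P_m[\hat p]$. The polynomial $\chi(s)=\sum_mb_m(-s)^m$ is nonzero. So by (7), for all large $|j|$,
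$$d_j\ne0,\qquad \chi(s_j)\ne0,\qquad \Re s_j>\Re\lambda_0.$$

For such a $j$, write $\hat p=y+z$, where $y$ consists of the finitely many terms whose exponents precede $s_j$. Taylor's formula at $\hat p$ gives
$$\mathcal P[y]=-\sum_m\mathcal P_m[\hat p]\,z^{(m)}+\big(\text{terms with }\Re\lambda\ge2\Re s_j\big).$$
So the coefficient of $e^{-(\lambda_0+s_j)x}$ in $\mathcal P[y]$ is $-d_j\chi(s_j)\ne0$. It follows that $\lambda_0+s_j$ is a sum of exponents of $\hat p$ that precede $s_j$. By induction, every $s_j$ lies in a field $\mathbb K$ generated over $\mathbb Q$ by $\lambda_0$ and finitely many of the $s_j$.

*Step 2: no such field exists.* Put $t_j=s_j-s_0/2\in\mathbb K$. By (5),
$$t_j^2=t_0^2+j\eta\quad\text{for all }j\in\mathbb Z,$$
where $t_0=\gamma/2$ and $\eta=4\pi i/\sigma^2$ are nonzero elements of $\mathbb K$.

Embed $\mathbb K$ in some $\mathbb Q_\ell$ so that $t_0$ and $\eta$ are units. Choose an integer $j$ with $j\equiv\ell-t_0^2/\eta\pmod{\ell^2}$. Then $t_j^2$ has $\ell$-adic valuation one, which is impossible for a square. ∎

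**Remark.** Sections 1 and 3 also apply when $\mu=1$, with (7) replaced by $V(s_j)\to\mathbb P(X<0)>0$. In that case $X^+$ is the all-time maximum of a Gaussian random walk with drift $-\beta$ and unit variance, for which series formulas are given in [17]. So on $(0,\infty)$ the density of this maximum is not differentially algebraic, and its best $L^1$ approximation by $n$ exponential terms has error $e^{-\Theta(n)}$.

## 4 Numerical size of the oscillation

The experiments in [1] take $\mu=1/5.3$, so that $h\approx0.2091$. The table evaluates the right side of (10) for the three systems tested there. These are values of the asymptotic expression, not certified values of $\varepsilon(\mu,\beta)$.

| $N$ | $\Lambda$ | $\beta$ | Right side of (10) |
|---|---|---|---|
| 500 | 90.95 | 0.82 | $8\times10^{-14}$ |
| 66 | 11.37 | 0.74 | $1\times10^{-13}$ |
| 18 | 3.03 | 0.48 | $3\times10^{-13}$ |

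At these lengths of stay, the predicted oscillation is far too small to appear in a plot or to affect a capacity decision. It is beyond all orders in $\mu$, so no expansion in powers of $\mu$ detects it. By Theorem 1(c), however, it stays bounded away from zero as the mean length of stay approaches one day with $\beta$ fixed.
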